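# The Fast Loaded Dice Roller: A Short Proof of the Six-Bit Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Loaded Dice Roller (FLDR) of Saad, Freer, Rinard, and Mansinghka uses fair coin flips to sample exactly from a distribution $p$ specified by $n$ positive integer weights with sum $m\ge 2$. This paper gives a short, self-contained proof of its two guarantees: (i) the sampler has at most $2(n+1)\lceil\log m\rceil$ nodes; and (ii) its expected number of flips is at least $H(p)$ and less than $H(p)+6$. The contribution is the proof of (ii), which is a single encoding argument. Once the output is known, an execution can be described with at most three bits per round on average, and the average number of rounds is less than two. The proof does not use the Knuth–Yao entropy bound or compute the entropy of the proposal distribution.

## 1 INTRODUCTION

To roll a loaded die with a fair coin is to turn independent unbiased bits into an integer that equals $i$ with a prescribed probability $p_i$. Knuth and Yao (1976) showed that the least possible expected number of bits lies in $[H(p),H(p)+2)$, where $H(p):=\sum_i p_i\log(1/p_i)$ and logarithms are to base 2. Their decision tree can, however, be exponentially larger than the description of $p$. For rational $p$, Saad et al. (2020) avoid this growth by building the tree for a dyadic proposal $q$ with one extra outcome, and restarting whenever that outcome appears. They prove that this sampler, FLDR, has linearly many nodes and uses fewer than $H(p)+6$ bits on average (their Thms. 5.1 and 5.2). Draper and Saad (2025) show that the constant 6 is tight.

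The existing proof of the six-bit bound has two layers. The first is the Knuth–Yao bound, by which one round costs $H(q)+t_q$ bits on average for some $0\le t_q<2$. That bound is itself proved by estimating weighted sums of binary digits (Cover and Thomas, 2006, §5.11; Devroye and Gravel, 2015, §2). The second layer expands $H(q)$ to express the excess over $H(p)$ as

$$
\log\frac1\alpha+\frac{1-\alpha}{\alpha}\log\frac1{1-\alpha}+\frac{t_q}{\alpha},\tag{1}
$$

where $\alpha$ is the acceptance probability. The three terms are then bounded by $1$, $1$, and $4$ using monotonicity, with $\alpha=1$ as a separate case. Draper and Saad (2025, Thm. 3) follow the same route, and we know of no other.

This paper replaces both layers by one argument: the excess over $H(p)$ is at most the cost of describing an execution to someone who already knows its output. The only tools are the sum $1+\frac12+\frac14+\cdots=2$ and Jensen's inequality for the logarithm.

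The ingredients have precedents. Cover and Thomas (2006, §5.11) interpret the excess cost of a Knuth–Yao tree as the conditional entropy of the leaf given the output. Li (2021) obtains a two-bit bound for minimum-entropy couplings by comparison with the geometric distribution of parameter $1/2$. Our use of Jensen's inequality is the standard proof of Shannon's source coding lower bound, and Morin et al. (2017) survey encoding arguments in general. What we add is a description of the entire rejection run from which the constant 6 can be read off.

Section 2 defines the sampler. Section 3 proves the size and entropy bounds.

## 2 PRELIMINARIES

**Problem formulation.** The input is a list of positive integers $a_1,\dots,a_n$ with sum $m$. The goal is to output $i$ with probability $p_i:=a_i/m$, using only independent fair bits.

**Discrete distribution generating trees.** A DDG tree (Knuth and Yao, 1976) is a rooted binary tree with labeled leaves that is *full*, meaning that every internal node has two children. One samples from it by walking down from the root, spending one bit per edge. A leaf $x$ at level $d(x)$ is reached with probability $w(x):=2^{-d(x)}$, which we call its *weight*.

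**The sampler.** Set

$$
k:=\lceil\log m\rceil,\qquad a_{n+1}:=2^k-m,\qquad q_i:=a_i/2^k\quad(1\le i\le n+1).
$$

Let $T_q$ be any DDG tree that has one leaf labeled $i$ at level $j$ for each term $2^{-j}$ in the terminating binary expansion of $q_i$, and no other leaves. In particular, *leaves with the same label lie on distinct levels*.

Such a tree exists. Lay intervals with these lengths $2^{-j}$ end to end along $[0,1)$, longest first. Each begins at a multiple of its own length, so they form a partition into dyadic intervals, which is the leaf set of a full binary tree. This is the Knuth–Yao tree specified by Saad et al. (2020, Algs. 4 and 5). We will not need its optimality.

> **Algorithm 1** (FLDR; Saad et al., 2020)
>
> 1. Walk from the root of $T_q$ to a leaf. This is one *round*.
> 2. If the label of the leaf is at most $n$, output it. Otherwise begin a new round with fresh bits.

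The DDG tree $T$ of FLDR is represented by $T_q$ together with a back-edge to the root from each leaf labeled $n+1$.

**Runs.** Write $X$ for the output, $N$ for the number of rounds, and $L$ for the total number of bits used. Put $\alpha:=m/2^k>1/2$. A round outputs $i$ with probability $\alpha p_i$ and restarts with probability $1-\alpha$, so $\mathbb P[X=i,\,N=s]=(1-\alpha)^{s-1}\alpha p_i$. Hence the algorithm halts almost surely, and

$$
X\sim p,\qquad \mathbb E[N]=1/\alpha<2.\tag{2}
$$

Since $L\le kN$, the mean of $L$ is finite. The *run* is the sequence $(x_1,\dots,x_N)$ of leaves reached. Each possible run has probability

$$
w(x_1)\cdots w(x_N)=2^{-L}.\tag{3}
$$

## 3 ANALYSIS OF THE FAST LOADED DICE ROLLER

The size bound comes from the same leaf count as in Saad et al. (2020), which we include for completeness. The hypothesis $m\ge2$ is implicit there, since for $m=1$ the tree is a single node and the bound reads $0$.

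**Theorem 3.1.** *If $m\ge2$, then $T$ has at most $2(n+1)\lceil\log m\rceil$ nodes.*

*Proof.* Since $k\ge1$, each $a_i\le 2^k$ has at most $k$ ones in binary. There are therefore $\ell\le(n+1)k$ leaves, and a full binary tree with $\ell$ leaves has $2\ell-1$ nodes. ∎

**Theorem 3.2.** *For all positive integers $a_1,\dots,a_n$, the number $L$ of bits used by FLDR satisfies*

$$
0\le \mathbb E[L]-H(p)<6 .
$$

*Proof.* A run is no more likely than its output, so $2^{-L}\le p_X$ by Eq. (3). Taking logarithms and expectations gives $\mathbb E[L]\ge H(p)$.

For the upper bound, rank the leaves of each label $1,2,\dots$ from shallowest to deepest. Let $r_t$ be the rank of $x_t$, and set

$$
C:=N+r_1+\cdots+r_N .
$$

*Step 1: $\mathbb E[C]<6$.* Condition on $X$ and $N$. This fixes the label of each $x_t$, and by Eq. (3), $x_t$ is distributed over the leaves with that label in proportion to their weights. These leaves lie on distinct levels, so each outweighs all the deeper ones combined. The conditional probability that $r_t>j$ therefore at least halves whenever $j$ increases by one, and

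$$
\mathbb E[r_t\mid X,N]=\sum_{j\ge0}\mathbb P[r_t>j\mid X,N]\le 1+\tfrac12+\tfrac14+\cdots=2 .
$$

Thus $\mathbb E[C]\le3\,\mathbb E[N]<6$ by Eq. (2).

*Step 2: $\mathbb E[L]-H(p)\le\mathbb E[C]$.* A leaf is determined by its label and rank, so a run is determined by $(X,N,r_1,\dots,r_N)$. Using Eq. (3) and then extending the sum to all such tuples,

$$
\mathbb E\bigl[2^{L}\,p_X\,2^{-C}\bigr]
=\sum_{\text{runs}}p_X\,2^{-C}
\le\sum_{i=1}^n p_i\sum_{s\ge1}2^{-s}\Bigl(\sum_{r\ge1}2^{-r}\Bigr)^{s}=1 .
$$

Jensen's inequality $\mathbb E[\log Z]\le\log\mathbb E[Z]$, applied to $Z=2^Lp_X2^{-C}$, gives $\mathbb E[L]-H(p)-\mathbb E[C]\le0$. ∎

The following two remarks are not needed for the proof.

*Remark 3.3 (Why six).* The quantity $C$ is the length of an explicit description of the run. For round $t$, write $r_t-1$ zeros, then a one, then a flag that is $1$ in the last round and $0$ otherwise. The resulting word ends at its first occurrence of $11$. If the ranks and $N$ were independent and geometric with parameter $1/2$, the extreme case of Step 1, the word would be a sequence of fair coin flips stopped at two consecutive heads. The constant in Thm. 3.2 is the familiar mean waiting time, 6, for that pattern.

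*Remark 3.4 (Dependence on $m$).* The proof gives $\mathbb E[L]-H(p)\le3/\alpha$. In Step 2, the factor $2^{-s}$ may be replaced by the actual law $(1-\alpha)^{s-1}\alpha$ of $N$, since this also sums to one. For $\alpha<1$ the result is

$$
\mathbb E[L]-H(p)\le\log\frac1\alpha+\frac{1-\alpha}{\alpha}\log\frac1{1-\alpha}+\frac2\alpha ,
$$

which is Eq. (1) with $t_q$ replaced by its upper bound 2.

## 4 CONCLUSION

The six-bit guarantee for FLDR rests on two facts: a round is more likely to accept than to reject, and a leaf is more likely than all deeper leaves with its label together. By the first, there are fewer than two rounds on average. By the second, describing a round takes on average at most two bits for its leaf, plus one bit to say whether it is the last. The excess over the entropy is therefore less than $2\cdot(2+1)=6$.
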